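# Masking estimates from the mediator in multiparty negotiations: A sharp lower bound and an asymptotically optimal protocol

Claude

*Autonomous unpublished manuscript*

**Keywords:** Multiparty negotiations; Decentralized methods; Privacy preservation; Lower bounds; Random flags

## Abstract

In the method of Lou and Wang (2016) for approximating a Pareto frontier, $n$ negotiators add a common random vector to their estimates of $m$ issues, and a mediator averages the results with secret weights. We determine how far this mask can be improved. We allow any measurable encoding under a common key and any computation by the mediator, provided that one exchange gives each negotiator the exact real weighted average and nothing more. Every such protocol shows the mediator the affine dependencies among the estimates. If their position and orientation are random, the mediator can also sample, to any accuracy, a random flag of subspaces whose law determines their shape. Conversely, a random triangular mask reveals only this flag, up to an arbitrarily small error. This gives the optimal privacy loss in closed form. Two negotiators can hide almost everything except whether their estimates coincide, while three negotiators with at least two issues cannot. For generic smooth problems with inactive constraints, and with either $m\ge2$, $n\ge m+3$ or $m\ge4$, $n=m+2$, every such protocol identifies the negotiators' values along the frontier as the computation is refined, up to a common scale and additive constants.

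## 1. Introduction

Decentralized negotiation methods search for Pareto optimal solutions (POSs) without collecting the value functions in one place. They usually rely on a mediator, whose records may reveal much about those functions. Constraint proposal methods (Ehtamo et al., 1999) and dual decomposition (Heiskanen, 1999), for example, show the mediator the negotiators' preferred points.

Lou and Wang (2016) proposed a method with protection in both directions. The negotiators shift their estimates by a common secret vector, the mediator returns a weighted average, and the negotiators remove the shift. No accuracy is lost, and each negotiator receives only the average. The shift cancels in differences, however, so the mediator sees how the estimates lie relative to one another. A common random affine map also commutes with averaging and hides more. Nonlinear encodings might hide more still.

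Random affine masks have been studied in other settings. Sultangazin and Tabuada (2021) measure their privacy by the dimension of the set of inputs consistent with the messages. Bianchi, Bioglio, and Magli (2016) show that a Gaussian matrix applied to one vector reveals only its norm. Schlüter, Binfet, and Schulze Darup (2023) show that a reused affine key falls to known plaintexts, whereas fresh keys can give statistical indistinguishability. Negotiation lies between these cases, because each fresh key is applied to $n$ vectors. Recent lower bounds concern low-rank masks over finite fields (Cohen, D'Oliveira, & Sprintson, 2026), or the information implied by the output of an aggregation (Yu, Gundersen, Heusdens, & Li, 2026). Our mediator is not entitled to any output, so a bound of the second kind gives nothing here.

In this paper we consider all measurable protocols with a common key and one exchange per iteration that deliver the exact real average and nothing more. We show that the least the mediator can learn, in the worst case over rigid motions of the estimates, is one sample of an explicit random flag. The lower bound allows nonlinear encodings and an arbitrary mediator. It is attained in the limit by an affine mask, under which the mediator still computes an ordinary average. In particular, if two configurations of estimates are related by an affine bijection with singular values $s_1\ge\dots\ge s_d$, the optimal privacy loss between them is

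$$\sum_{i<j}\ln (s_i/s_j).$$

We then study whole runs and find a range of $n$ and $m$ in which no such protocol hides a generic smooth frontier.

Several ingredients are classical. The optimal mask uses the amenability of triangular groups (Greenleaf, 1969), and the flag is suggested by the boundary theory of Furstenberg (1963). The leakage of affine dependencies is in the spirit of the two-party impossibility results of Kushilevitz (1992). Determining a submanifold from its tangent directions, as we do for the frontier, is a known geometric problem (Borisenko, 1992), and we prove the version we need. To our knowledge, the flag lower bound, its tightness and the consequences for negotiations are new.

Section 2 sets up the model. Section 3 treats one iteration and Section 4 treats whole runs. Section 5 gives examples and Section 6 concludes. Proofs are in the appendices.

## 2. Preliminaries and problem formulation

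### 2.1. Preliminaries on multiparty negotiations

There are $n\ge2$ negotiators. Negotiator $i$ has a strongly convex value function $f_i:\mathbb R^m\to\mathbb R$, to be minimized, and a closed convex constraint set $X_i$. Let $\Delta_n$ be the unit simplex. The POSs are the minimizers $\hat x(\omega)$ of $\sum_i\omega_if_i$ over $\bigcap_iX_i$, for $\omega\in\Delta_n$. Lou and Wang (2016) use the iteration

$$\bar x(k)=\sum_i\omega_ix_i(k),\qquad x_i(k+1)=P_{X_i}\big(\bar x(k)-\alpha g_i(k)\big),\quad g_i(k)\in\partial f_i(\bar x(k)). \tag{1}$$

The mediator holds $\omega$ and supplies the averages for $k=0,\dots,T$. To approximate the frontier, (1) is run in turn for every $\omega$ in the grid $\Omega_K=\{\omega\in\Delta_n:K\omega\in\mathbb Z^n\}$. Each run starts from the last estimates of the previous one.

A prime denotes transposition, $\mathbf 1$ is the all-ones vector, $e_i$ is a coordinate vector, $\|\cdot\|$ is the Frobenius norm, and $d_{TV}$ is total variation distance. A *configuration* is a matrix $Z=(x_1,\dots,x_n)\in\mathbb R^{m\times n}$ of estimates, so the weighted average is $Z\omega$. Its centered version is $Z^\circ=Z(I-\mathbf 1\mathbf 1'/n)$. Two configurations are *similar* if they differ by a translation, an orthogonal map and a positive scaling.

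### 2.2. Problem formulation

In a *protocol*, the negotiators share a random key $\kappa$, which is independent of the inputs and unknown to the mediator. Negotiator $i$ sends $y_i=E_i(x_i,\kappa)$. The mediator receives $y=(y_1,\dots,y_n)$ and broadcasts a reply $M(y,\omega)$. All maps are Borel maps between standard Borel spaces. The parties are semi-honest and computationally unbounded. A protocol is *admissible* if the following hold for all configurations and all weights in $\Delta_n$.

- **(A1)** *The average is exact.* There are decoders $D_j$ such that $D_j(x_j,\kappa,M(y,\omega))=Z\omega$ almost surely.
- **(A2)** *A negotiator learns only the average.* For each $j$, the law of $(\kappa,M(y,\omega))$ depends on $(Z,\omega)$ only through $(x_j,Z\omega)$.

The mask $y_i=x_i+\mathbf r$ of Lou and Wang is admissible, as is every common invertible affine mask. Two apparent extensions are also covered.

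First, the mediator may randomize. In that case we regard the law of its reply as the reply, and decode by taking coordinatewise medians of $D_j$ under that law.

Second, if the reply is $\sum_i\omega_iy_i$, the negotiators may have different and arbitrarily correlated keys $\kappa_j$, with $\kappa_j$ replacing $\kappa$ in (A1) and (A2). To see this, let all estimates equal $z$ and compare $\omega=e_1$ with $\omega=e_i$. Then (A2) gives $E_i(z,\kappa_i)=E_1(z,\kappa_1)$ almost surely. So the messages are those of an admissible protocol with common key $\kappa_1$.

**Lemma 2.1.** *For every admissible protocol there are Borel maps $\varphi$ and $D$ such that, for each fixed $Z$, $\omega$ and $z$, almost surely*

$$M(y,\omega)=\varphi(Z\omega,\kappa),\qquad D(\varphi(z,\kappa),\kappa)=z. \tag{2}$$

We ask two questions.

- What is the least that an admissible protocol can reveal to the mediator in one iteration?
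- What does this leakage amount to when the whole frontier is computed?

### 2.3. The random flag of a configuration

Let $W(Z)\subseteq\mathbf 1^\perp$ be the row space of $Z^\circ$, and let $d$ be its dimension. The orthogonal complement of $W(Z)$ in $\mathbf 1^\perp$ is the space $\{c\in\mathbf 1^\perp:Zc=0\}$ of affine dependencies among the estimates. For independent standard normal vectors $u_1,\dots,u_d\in\mathbb R^m$, put

$$V_l=\operatorname{span}\{(Z^\circ)'u_1,\dots,(Z^\circ)'u_l\},\qquad l=1,\dots,d.$$

Almost surely $\dim V_l=l$. We call $\mathbf V=(V_1\subset\dots\subset V_d=W(Z))$ the *random flag* of $Z$ and denote its law by $\nu_Z$. The flag is empty if $d=0$.

The line $V_1$ records one random projection of the estimates, with its origin and scale forgotten. If $w$ spans $V_1$ and $x_j,x_k\ne x_i$, the random hyperplane formula (see Goemans & Williamson, 1995) gives

$$\Pr(w_i\text{ lies between }w_j\text{ and }w_k)=\angle x_jx_ix_k/\pi. \tag{3}$$

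If $W(Z)=W(\tilde Z)$, a unique affine bijection between the two affine hulls sends each $x_i$ to $\tilde x_i$. Let $s_1\ge\dots\ge s_d$ be the singular values of its linear part, and define

$$\Lambda(Z,\tilde Z)=\sum_{i<j}\ln(s_i/s_j).$$

Set $\Lambda(Z,\tilde Z)=\infty$ if $W(Z)\ne W(\tilde Z)$.

**Lemma 2.2.** *If $W(Z)=W(\tilde Z)$, then $\nu_{\tilde Z}$ has a positive continuous density with respect to $\nu_Z$, and its maximum is $e^{\Lambda(Z,\tilde Z)}$. Hence two configurations have the same flag law if and only if they are similar.*

Both lemmas are proved in Appendix A.

## 3. Privacy in one iteration

### 3.1. A lower bound for all admissible protocols

A *random placement* of $Z$ is a configuration $a\mathbf 1'+RZ^\circ$, where $a$ has a density on $\mathbb R^m$ and $R$ is a uniformly distributed orthogonal matrix. The variables $a$, $R$ and $\kappa$ are independent. The support of $a$ may be arbitrarily small.

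**Theorem 3.1.** *Consider any admissible protocol.*

(i) *There is a rule that, for every $Z$, recovers $W(Z)$ from $y$ almost surely.*

(ii) *There are randomized rules $\Phi_1,\Phi_2,\dots$ such that, whenever the estimates are a random placement of a configuration $Z$,*

$$\lim_{k\to\infty}\mathbb E\,d_{TV}\big(\operatorname{Law}(\Phi_k(y)\mid\kappa),\,\nu_Z\big)=0.$$

*The rules depend only on the mediator's own reply map $M$.*

The proof is in Appendix B. The mediator searches privately for weight vectors that would produce nearly the same reply. Because the reply can be decoded, their averages form a small cluster in the issue space. In the limit, the law of this cluster does not depend on how the configuration is rotated within its affine hull. The mediator sees the cluster in the barycentric coordinates of the estimates, and this yields the flag.

We do not claim that these general rules are efficient. For an invertible affine mask $y_i=Ax_i+\mathbf r$, however, there is a simple exact rule: draw the random flag of the configuration $y$. It is generated by the vectors $(Z^\circ)'R'A'u_l$. The flag generated by the $R'A'u_l$ is uniformly distributed whatever $A$ is, so the output has law $\nu_Z$.

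### 3.2. A mask that attains the bound

The following mask changes neither the iterates (1) nor the mediator's task.

---

**Algorithm 1.** Triangular masking.

**Input:** estimates $x_1,\dots,x_n$; weights $\omega$; a parameter $\tau\ge1$. Put $\mu=\tau e^\tau$.

**Output:** $Z\omega$.

1. The negotiators draw the following as their common key, with all random entries independent. The matrices $N$ and $\Sigma$ are indexed by $0,\dots,m$.
   - $G$ is an $m\times m$ matrix of standard normal variables.
   - $N$ is lower triangular with unit diagonal. For $i>j$, $N_{ij}$ is centered normal with standard deviation $\mu^{i-j}$.
   - $\Sigma=\operatorname{diag}(1,\pm e^{t_1},\dots,\pm e^{t_m})$, with fair signs and each $t_l$ uniform on $[0,\tau]$.
2. With $L=N\Sigma$, negotiator $i$ sends the vector $y_i$ defined by $\binom{1}{y_i}=L\binom{1}{Gx_i}$.
3. The mediator broadcasts $\sum_i\omega_iy_i$.
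4. Each negotiator inverts the affine map of step 2.

---

**Theorem 3.2.** *Algorithm 1 is admissible. There are randomized maps $\operatorname{Sim}_\tau$ from flags to messages such that, for every $Z$ and $\mathbf V\sim\nu_Z$,*

$$\lim_{\tau\to\infty}d_{TV}\big(\operatorname{Law}(y),\operatorname{Law}(\operatorname{Sim}_\tau(\mathbf V))\big)=0.$$

*For each $b>0$, the convergence is uniform over all $Z$ such that $\|Z\|\le b$ and $Z^\circ$ has no singular value in $(0,1/b)$.*

Thus, for randomly placed estimates, every admissible protocol gives the mediator at least one flag, and Algorithm 1 gives it no more in the limit. The cost is numerical range, since the entries of $L$ grow exponentially with $\tau$.

The two theorems can be expressed in the language of differential privacy (Dwork & Roth, 2014). Fix $Z$, $\tilde Z$ and $\varepsilon\ge0$. For a given protocol, let

$$\delta(\varepsilon)=\sup\Big[\Pr\big(y\in\mathcal A\mid a\mathbf 1'+R\tilde Z^\circ\big)-e^\varepsilon\Pr\big(y\in\mathcal A\mid a\mathbf 1'+RZ^\circ\big)\Big].$$

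The supremum is over events $\mathcal A$, vectors $|a|\le1$ and orthogonal matrices $R$.

**Corollary 3.1.** *The infimum of $\delta(\varepsilon)$ over all admissible protocols equals*

$$\sup_{\mathcal A}\big[\nu_{\tilde Z}(\mathcal A)-e^\varepsilon\nu_Z(\mathcal A)\big].$$

*It is zero if and only if $\varepsilon\ge\Lambda(Z,\tilde Z)$.*

Theorem 3.2 and Corollary 3.1 are proved in Appendix C.

For $n=2$, any two pairs of distinct estimates have $\Lambda=0$. For $3\le n\le m+1$, any two affinely independent configurations have finite $\Lambda$, which is positive unless they are similar. So although an affine map can carry any triangle to any other, no admissible protocol makes all triangles look nearly alike.

## 4. Privacy of the Pareto frontier

Call a problem *smooth* if it satisfies two conditions. Each $f_i$ is $C^\infty$ with $\sigma I\preceq\nabla^2f_i\preceq\beta I$, where $\sigma>0$ and $0<\alpha\beta<1$. The sets $X_i$ are so large that they affect neither the POSs nor the iterates. Throughout this section the keys are independent of the problem.

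### 4.1. Accumulation over iterations

The mediator's *transcript* is the list of all messages it receives. Its worst-case leakage is one independent flag per iteration.

**Theorem 4.1.** (i) *Fix any problem and a finite run with configurations $Z_1,\dots,Z_\ell$. Use Algorithm 1 with independent keys. Then the transcript can be simulated from one sample of $\nu_{Z_1}\otimes\dots\otimes\nu_{Z_\ell}$, with total variation error tending to zero as $\tau\to\infty$. For $n=2$, the simulator needs only the list of iterations at which the two estimates coincide.*

(ii) *Fix $\alpha\in(0,1)$, $\omega\in\Delta_n$ and configurations $Z_1,\dots,Z_T$. There is a random smooth problem with the following properties. Its estimates after $k$ steps of (1) are similar to $Z_k$. Under any admissible protocols, even with dependent keys, the mediator can sample $\nu_{Z_1}\otimes\dots\otimes\nu_{Z_T}$ from its transcript with arbitrarily small error, using the rules of Theorem 3.1.*

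The proof is in Appendix D. Part (ii) is a worst-case statement: on a particular problem, dependent keys may leak less than independent ones.

### 4.2. Identification of the frontier

When $n\ge m+2$, the estimates are always affinely dependent, and Theorem 3.1(i) exposes the dependencies without noise. For a smooth problem, define the *frontier map*

$$v(\omega)=\big(f_1(\hat x(\omega)),\dots,f_n(\hat x(\omega))\big)'.$$

It lists every negotiator's value at every POS. As the iteration converges, the dependencies reveal the tangent directions of the image of $v$.

We use the following notion of genericity. Given a smooth problem $f=(f_1,\dots,f_n)$, choose a smooth compactly supported function $\chi$ equal to $1$ near its POSs. Let $p_\theta$ be the $n$-tuple of polynomials of degree at most three with coefficient vector $\theta$. A property is *generic* if, for every such $f$ and $\chi$, it holds for $f+\chi p_\theta$ for almost every sufficiently small $\theta$.

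**Theorem 4.2.** *Suppose that $m\ge2$ and $n\ge m+3$, or that $m\ge4$ and $n=m+2$. A generic smooth problem $f$ has the following property.*

*Let $\tilde f$ be any smooth problem whose frontier map is not of the form $bv+c$ with $b\in\mathbb R$ and $c\in\mathbb R^n$. Fix initial estimates for both problems. Then, for all sufficiently large $K$ and $T$, the mediator can distinguish $f$ from $\tilde f$ with probability one under any admissible protocols. The required $K$ and $T$ do not depend on the protocols.*

The proof is in Appendix E. No random placement is needed here.

The situation differs when $n\le m+1$. If the estimates of two problems stay affinely independent during a finite run, their flag laws are mutually absolutely continuous by Lemma 2.2. For large $\tau$, Theorem 4.1(i) then shows that Algorithm 1 prevents the mediator from distinguishing them with certainty.

## 5. Examples

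**Example 5.1 (Finding the moderate).** Let $n=3$, $m=2$ and $f_i(x)=\frac12|x-p_i|^2$, with inactive constraints and initial estimates $0$. The next estimates are $\alpha p_i$. The additive mask therefore reveals all differences $p_i-p_j$ in one exchange.

Suppose the ideal points $p_i$ are a random placement of a triangle with angles $120^\circ,30^\circ,30^\circ$. A uniformly chosen negotiator, the moderate, sits at the obtuse vertex. A blind guess identifies the moderate with probability $1/3$. By (3) and Theorem 3.1, one exchange under any admissible protocol lets the mediator succeed with probability arbitrarily close to $2/3$. It samples $V_1$ and names the negotiator with the middle coordinate.

The constant $2/3$ is sharp. If negotiator 1 is the moderate, $V_1$ is spanned by a centered normal vector whose principal variances, along $(2,-1,-1)'$ and $(0,1,-1)'$, are in the ratio $1:9$. So when $i$ is the moderate, the density of a unit vector $w$ spanning $V_1$ is proportional to $1/(1+12w_i^2)$. The best guess minimizes $|w_i|$. Since $w$ sums to zero, this is the middle coordinate. By Theorem 3.2, no rule based on that exchange beats $2/3+o(1)$ against Algorithm 1.

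**Example 5.2 (Disagreement on one issue).** Suppose the estimates affinely span $\mathbb R^m$. Let $\tilde Z$ be obtained by multiplying all disagreements on one issue by $\lambda>1$. The singular values are $\lambda,1,\dots,1$, so the optimal privacy loss is $(m-1)\ln\lambda$. Multiplying the disagreements on all issues by $\lambda$ has optimal loss zero.

**Example 5.3 (Genericity is needed).** Consider smooth problems $f_i(x)=\frac12x'Ax-p_i'x$, where $m\ge2$ and the columns of $P=(p_1,\dots,p_n)$ affinely span $\mathbb R^m$. After the first step, the centered configuration is always $\alpha P^\circ$. By Theorem 4.1(i), Algorithm 1 hides $A$ arbitrarily well in any finite run. On the other hand, $\omega'v(\omega)=-\frac12\omega'P'A^{-1}P\omega$. Hence nonproportional matrices $A$ give frontier maps that are not related by a scale and constants.

## 6. Conclusion

Among admissible protocols, the least worst-case leakage to the mediator is one random flag per iteration, and a triangular affine mask attains it in the limit. The flag is almost uninformative for two negotiators. For three or more it carries information on the angles between their estimates. With sufficiently many negotiators, the flags identify a generic smooth frontier up to a scale and constants.

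The lower bound depends on the model. It does not cover computational encryption, several exchanges per iteration, or private keys combined with a mediator who does more than average. Nor does it cover rounded estimates: over a finite field, a uniformly random invertible affine map gives all affinely independent configurations the same law. The cases $(m,n)=(2,4)$ and $(3,5)$ of Theorem 4.2 are not settled here.

## Appendix A. Proofs of Lemmas 2.1 and 2.2

*Lemma 2.1.* For fixed inputs, the reply is a function of $\kappa$. So equality of the laws in (A2) means that the replies agree almost surely.

Let $\varphi(z,\kappa)$ be the reply when all estimates equal $z$ and $\omega=e_2$. Suppose $Z\omega=z$. By (A2) for negotiator 1, we may replace $(Z,\omega)$ by $((x_1,z,\dots,z),e_2)$. By (A2) for negotiator 2, we may then replace $x_1$ by $z$. This proves the first identity. For the second, put $D(\cdot,\kappa)=D_1(0,\kappa,\cdot)$ and apply (A1) to $((0,z,\dots,z),e_2)$. □

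*Lemma 2.2.* Write

$$Z^\circ=Q_0Z_0, \tag{4}$$

where $Q_0\in\mathbb R^{m\times d}$ has orthonormal columns and $Z_0\in\mathbb R^{d\times n}$ has rank $d$. Since $Q_0'u_l$ is standard normal, $\nu_Z$ is the image under $Z_0'$ of the rotation-invariant law $\nu$ on complete flags of $\mathbb R^d$.

Factor $\tilde Z^\circ$ in the same way. Then $\tilde Z_0=SZ_0$, where $S$ has singular values $s_1,\dots,s_d$. It suffices to find the density, with respect to $\nu$, of the image of $\nu$ under $S'$.

Represent a flag by the successive columns of an orthogonal matrix $O$. Write $S'O=O_1\Gamma$, with $O_1$ orthogonal and $\Gamma$ upper triangular. Orthogonal maps preserve $\nu$, so the Jacobian of $S'$ at this flag equals that of $\Gamma$ at the coordinate flag.

Flags near the coordinate flag are represented by $I+Y$ with $Y$ strictly lower triangular. The differential of $\Gamma$ sends $Y$ to the strictly lower part of $\Gamma Y\Gamma^{-1}$. When entries are ordered by $i-j$, this linear map is triangular with diagonal entries $\Gamma_{ii}/\Gamma_{jj}$, $i>j$. The density at the image flag is therefore

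$$\prod_{i>j}\left|\frac{\Gamma_{jj}}{\Gamma_{ii}}\right|=|\det S|^{-(d-1)}\prod_{l=1}^{d-1}|\Gamma_{11}\cdots\Gamma_{ll}|^2 .$$

The number $|\Gamma_{11}\cdots\Gamma_{ll}|$ is the factor by which $S'$ expands volume on the $l$th subspace of the flag. It is positive, continuous and at most $s_1\cdots s_l$. Equality holds for all $l$ at a flag of singular vectors. So the maximum density is $\prod_ls_l^{d+1-2l}=\prod_{i<j}s_i/s_j$.

Finally, $\Lambda=0$ exactly when the spaces $W$ agree and all $s_i$ are equal, which means that the configurations are similar. □

## Appendix B. Proof of Theorem 3.1

Identify the reply space with a Borel subset of $[0,1)$. The mediator knows the function $\rho(\omega)=M(y,\omega)$ on all of $\Delta_n$.

*Part (i).* For $c\in\mathbf 1^\perp$ with $|c|\le1/(2n)$, put

$$I_y(c)=\int_{\Delta_n\cap(\Delta_n-c)}|\rho(\omega+c)-\rho(\omega)|\,d\omega .$$

The domain has positive measure. Fix $Z$. By (2) and Fubini's theorem, for almost every key we have $\rho(\omega)=\varphi(Z\omega,\kappa)$ and $D(\rho(\omega),\kappa)=Z\omega$ for almost every $\omega$.

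Take such a key and any $c$. If $Zc=0$, the integrand vanishes almost everywhere. If $Zc\ne0$, it is positive almost everywhere. So the zeros of $I_y$ span the space of affine dependencies, which determines $W(Z)$. This rule is measurable, because $I_y(c)$ is Borel in $y$ and continuous in $c$.

*Part (ii).* The rule $\Phi_k$ first finds $W$ and $d$ by part (i). If $d\le1$, nothing remains to do. Otherwise, let $\omega^0=\mathbf 1/n$, and let $\mathcal S_k$ be the set of $\omega\in\Delta_n$ for which $\rho(\omega)$ and $\rho(\omega^0)$ have the same first $k$ binary digits. The rule draws $\omega^1,\dots,\omega^{d-1}$ independently and uniformly from $\mathcal S_k$, and returns

$$V_l=\{w\in W:\ w'(\omega^j-\omega^0)=0\text{ for }1\le j\le d-l\}. \tag{5}$$

If $\mathcal S_k$ is null or (5) is not a complete flag, it returns a fixed flag. We analyze the rule in four steps.

*Step 1: coordinates.* Use (4). The matrix $RQ_0$ has the same law as $QO$, where $Q$ is a uniform $m\times d$ matrix with orthonormal columns and $O$ is an independent uniform $d\times d$ orthogonal matrix. We may therefore take the estimates to be $a\mathbf 1'+QOZ_0$, with $\kappa,a,Q,O$ independent.

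Write $a=a^\perp+Qt$ with $Q'a^\perp=0$. Given $(\kappa,Q,a^\perp)$, the vector $t$ has a density on $\mathbb R^d$. Define

$$g(s)=\varphi(a^\perp+Qs,\kappa),\qquad s\in\mathbb R^d.$$

By (2), Fubini's theorem and $Z_0\omega^0=0$, the following hold almost surely:

$$\rho(\omega^0)=g(t),\qquad \rho(\omega)=g(t+OZ_0\omega)\ \text{ for a.e. }\omega,\qquad Q'D(g(s),\kappa)=s\ \text{ for a.e. }s. \tag{6}$$

*Step 2: the cells concentrate.* Fix $(\kappa,Q,a^\perp)$, and let $\gamma$ be standard Gaussian measure on $\mathbb R^d$. Let $\mathcal C_k(t)$ be the set of $s$ for which $g(s)$ and $g(t)$ share their first $k$ digits. Put $\gamma_k=\gamma(\,\cdot\mid\mathcal C_k(t))$, which is defined for almost every $t$.

These cells form increasingly fine finite partitions that generate the $\sigma$-field of $g$. By the last identity in (6), every Borel set agrees with a member of this $\sigma$-field up to a null set. Martingale convergence therefore gives $\gamma_k(B)\to1_B(t)$ for almost every $t$, simultaneously for all balls $B$ with rational center and radius. Since $t$ has a conditional density, $\gamma_k$ converges weakly to the point mass at $t$ almost surely.

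*Step 3: the samples forget $O$.* Fix $(\kappa,a,Q,O)$. For $\omega$ uniform on $\Delta_n$, let $h$ be the density of $t+OZ_0\omega$ with respect to $\gamma$. The Lebesgue density of this vector is proportional to the volume of a section of the simplex. It is bounded and compactly supported, and it is continuous and positive in the interior of its support. That interior contains $t$. So $h$ is bounded, and it is continuous and positive at $t$.

By (6), each vector $s^j=t+OZ_0\omega^j$ has law $h\gamma_k/\int h\,d\gamma_k$. Step 2 gives $\int|h-h(t)|\,d\gamma_k\to0$. Hence the denominator is eventually positive, and this law is at total variation distance $o(1)$ from $\gamma_k$.

By dominated convergence, we may replace $s^1,\dots,s^{d-1}$ by independent samples from $\gamma_k$, at an expected total variation cost of $o(1)$. The measure $\gamma_k$ depends only on $(\kappa,a,Q)$.

*Step 4: the law of the output.* After this replacement, the vectors $s^j-t$ are almost surely linearly independent, because $\gamma_k$ has a density. Put

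$$U_l=\{s^1-t,\dots,s^{d-l}-t\}^\perp .$$

For $w=Z_0'u$ we have $w'(\omega^j-\omega^0)=(Ou)'(s^j-t)$. Thus (5) reads $V_l=Z_0'O'U_l$. The matrix $O$ is independent of $(\kappa,U_1,\dots,U_d)$. Given $\kappa$, the flag $(O'U_l)_l$ therefore has law $\nu$, and the output has law $\nu_Z$. □

## Appendix C. Proofs of Theorem 3.2 and Corollary 3.1

Algorithm 1 applies a common affine map that is almost surely invertible, so it is admissible.

*Step 1: $L$ is almost invariant.* Let $C$ be a fixed invertible lower triangular matrix, indexed by $0,\dots,m$, with $C_{00}=1$. Write $C=C_uC_d$, where $C_u$ has unit diagonal and $C_d$ is diagonal. We claim that

$$d_{TV}\big(\operatorname{Law}(LC),\operatorname{Law}(L)\big)\le\frac{c(C)}\tau,\qquad c(C)=\sqrt m\,\|C_u-I\|+\sum_{l=1}^m\big|\ln|C_{ll}|\big|. \tag{7}$$

We have $LC=(N\hat C)(\Sigma C_d)$, where $\hat C=\Sigma C_u\Sigma^{-1}$ satisfies $\|\hat C-I\|\le e^\tau\|C_u-I\|$.

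Condition on $\Sigma$. The map $N\mapsto N\hat C$ preserves Lebesgue measure on the subdiagonal entries. The Kullback–Leibler divergence of $N\hat C$ from $N$ is therefore

$$\frac12\sum_{i>j}\frac{\mathbb E[(N\hat C)_{ij}^2-N_{ij}^2]}{\mu^{2(i-j)}}=\frac12\sum_{j<k\le i}\frac{\hat C_{kj}^2}{\mu^{2(k-j)}}\le\frac{m\|C_u-I\|^2}{2\tau^2}.$$

By Pinsker's inequality, replacing $N\hat C$ by $N$ costs at most $\sqrt m\|C_u-I\|/\tau$ in total variation. Multiplying $\Sigma$ by $C_d$ preserves the law of the signs and shifts each $t_l$ by $\ln|C_{ll}|$. So replacing $\Sigma C_d$ by $\Sigma$ costs at most $\sum_l|\ln|C_{ll}||/\tau$. This proves (7).

*Step 2: the simulator.* For a flag $\mathbf V$, put $V_0=\{0\}$. Let $q_l$ be the unit vector in $V_l\cap V_{l-1}^\perp$ whose first nonzero coordinate is positive. Let $F(\mathbf V)$ be the $(m+1)\times n$ matrix with rows $\mathbf 1',q_1',\dots,q_d',0,\dots,0$. The simulator draws a fresh $L$ and outputs the last $m$ rows of $LF(\mathbf V)$.

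Let $u_1',\dots,u_m'$ be the rows of $G$, and let $\mathbf V\sim\nu_Z$ be the flag they generate. For $l\le d$, the vector $Z'u_l$ lies in $\operatorname{span}\{\mathbf 1,q_1,\dots,q_l\}$ and has a nonzero coefficient on $q_l$. For $l>d$, it lies in $\operatorname{span}\{\mathbf 1,q_1,\dots,q_d\}$. Hence

$$\binom{\mathbf 1'}{GZ}=CF(\mathbf V)$$

for a matrix $C$ as in Step 1, whose columns of index greater than $d$ are those of the identity. The true messages are the last $m$ rows of $LCF(\mathbf V)$. Conditioning on $G$ and using (7), the simulation error is at most $\mathbb E\min\{1,c(C)/\tau\}$. This tends to zero.

For uniformity, take $Z$ in the class stated in the theorem. The entries in row $l\ge1$ of $C$ are at most $\max\{1,b|u_l|\}$ in absolute value. For $l\le d$, the number $|C_{ll}|$ is the distance from $(Z^\circ)'u_l$ to $V_{l-1}$. Given $u_1,\dots,u_{l-1}$, choose a unit vector $w\in W(Z)\cap V_{l-1}^\perp$. Then $|C_{ll}|\ge|u_l'Z^\circ w|$, and $u_l'Z^\circ w$ is centered normal with standard deviation at least $1/b$. So $c(C)$ is bounded in probability, uniformly over the class. □

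*Corollary 3.1.* The inequality $\Pr(\cdot\mid\tilde Z)\le e^\varepsilon\Pr(\cdot\mid Z)+\delta(\varepsilon)$ is preserved by averaging over placements and by applying a randomized rule. Take $a$ uniform on the unit ball and $R$ uniform, apply $\Phi_k$, and let $k\to\infty$. This gives $\nu_{\tilde Z}(\mathcal A)\le e^\varepsilon\nu_Z(\mathcal A)+\delta(\varepsilon)$ for every $\mathcal A$, which is the lower bound.

The uniform convergence in Theorem 3.2 gives the matching upper bound. The last assertion follows from Lemma 2.2 if $W(Z)=W(\tilde Z)$. Otherwise the flag laws are mutually singular and the supremum is $1$. □

## Appendix D. Proof of Theorem 4.1

The iterates do not depend on the keys. Part (i) follows by applying Theorem 3.2 in each iteration and adding the errors. For $n=2$, the flag is empty if the estimates coincide, and is the single line $\mathbf 1^\perp$ otherwise.

For part (ii), put $c_k=(1-\alpha)^ke_1\in\mathbb R^m$ and start all estimates at $c_0$. Choose $r>0$ so that the balls of radius $2r$ about $c_0,\dots,c_T$ are disjoint. Let $\chi$ be a smooth function that equals $1$ on the ball of radius $r$ about $0$ and is supported in the ball of radius $2r$.

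Let $0<\eta<r$. Rescale each $Z_k$ so that the columns of $Z_k^\circ$ have norm at most $\eta/2$. This does not change $\nu_{Z_k}$. For $k=1,\dots,T$, let $(x_1(k),\dots,x_n(k))$ be independent random placements of the $Z_k$, with $a$ uniform on the ball of radius $\eta/2$ about $c_k$. Let $\bar x(k)$ be their weighted averages, and define

$$z_{ik}=\frac{(1-\alpha)\bar x(k-1)-x_i(k)}\alpha,\qquad f_i(x)=\frac12|x|^2+\sum_{k=1}^T\chi(x-c_{k-1})\,z_{ik}'(x-c_{k-1}).$$

Since $|z_{ik}|\le2\eta/\alpha$, the Hessians are uniformly close to $I$ when $\eta$ is small. With large constraint sets, the problem is therefore smooth. Also $\nabla f_i(\bar x(k-1))=\bar x(k-1)+z_{ik}$, so (1) produces exactly the prescribed estimates.

The mediator applies the rules of Theorem 3.1(ii) separately in each iteration. Given all the keys, the outputs are independent. Their conditional laws converge to the $\nu_{Z_k}$ in expected total variation, so their joint law converges to the product. □

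## Appendix E. Proof of Theorem 4.2

Write $\mathrm d\psi$ for the Jacobian matrix of a map $\psi$, and put $J=\mathrm df\in\mathbb R^{n\times m}$. Let $x$ be a point with $\operatorname{rank}J(x)=m$. Call $x$ *rigid* if, for all smooth $\psi$ and $B$, the relation

$$\mathrm d\psi(z)=J(z)B(z)+O(|z-x|^3) \tag{8}$$

forces $B(x)$ to be a multiple of $I$. This is a semialgebraic condition on the derivatives of $f$ at $x$ up to order three, that is, on its 3-jet. It is unchanged by smooth coordinate changes in $\mathbb R^m$ and linear ones in $\mathbb R^n$.

*Step 1: almost every relevant jet is rigid.* Consider the jets with positive definite Hessians, $\operatorname{rank}J=m$, and $\omega'J=0$ for some positive $\omega$. We show that the nonrigid ones form a null set.

Fix $J$ and a basis $c^1=\omega,c^2,\dots,c^{n-m}$ of $\ker J'$. Choose an $m\times n$ matrix $A$ with $AJ$ invertible, and use $z=A(f-f(x))$ as local coordinates. Then $f-f(x)$ becomes $(z,q(z))$, where $q^a=(c^a)'(f-f(x))$ and $\mathrm dq(0)=0$.

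The Hessians of $q$ at $0$ are a surjective linear function of those of $f$. When the lower derivatives are fixed, the third derivatives of $q$ at $0$ are a surjective affine function of those of $f$.

Write $\psi=(\xi,\zeta)$ in the same coordinates. Then (8) gives $B(0)=\mathrm d\xi(0)$ and $\mathrm d\zeta=\mathrm dq\,\mathrm d\xi+O(|z|^3)$. Equality of the mixed partial derivatives of $\zeta$ yields

$$\sum_l\big(q^a_{li}\xi^l_j-q^a_{lj}\xi^l_i\big)=O(|z|^2), \tag{9}$$

where subscripts denote derivatives. In particular, $\nabla^2q^a(0)B(0)$ is symmetric for every $a$.

Suppose first that $n-m\ge3$. Multiples of $I$ always satisfy these linear conditions on $B(0)$. They are the only solutions when the first three Hessians are $I$, $\operatorname{diag}(1,\dots,m)$ and $\mathbf 1\mathbf 1'$. So some minor of order $m^2-1$ of the system is a nonzero polynomial in the Hessians, and almost every choice is rigid.

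Suppose next that $n-m=2$ and $m\ge4$. Since $\nabla^2q^1(0)$ is positive definite, we can choose $A$ so that $\nabla^2q^1(0)=I$ and $\nabla^2q^2(0)=\operatorname{diag}(\lambda_1,\dots,\lambda_m)$. For almost all Hessians the $\lambda_l$ are distinct, and then $B(0)=\operatorname{diag}(b_1,\dots,b_m)$.

For distinct $i,j,k$, put

$$P=q^1_{ijk}(0),\quad Q=q^2_{ijk}(0),\quad w_i=\xi^i_{jk}(0),\quad w_j=\xi^j_{ik}(0),\quad w_k=\xi^k_{ij}(0).$$

Differentiating (9) in direction $k$ at $0$ gives

$$P(b_j-b_i)+w_i-w_j=0,\qquad Q(b_j-b_i)+\lambda_iw_i-\lambda_jw_j=0,$$

and likewise for the other orderings of $i,j,k$. So $w_l-Pb_l$ and $\lambda_lw_l-Qb_l$ are both constant over $l\in\{i,j,k\}$. Eliminating $w_l$, we find that

$$(P\lambda_l-Q)\,b_l\ \text{ is an affine function of }\lambda_l\text{ on }\{i,j,k\}. \tag{10}$$

Each triple thus gives one linear equation in $b$, with coefficients linear in its own pair $(P,Q)$. Constant vectors $b$ always solve these equations.

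Choose $(P,Q)=(0,1)$ for all triples $\{1,2,k\}$. Then $b_l=\beta_0+\beta_1\lambda_l$ for all $l$. Choose $(P,Q)=(1,0)$ for $\{2,3,4\}$. Then (10) forces $\beta_1=0$. The system has rank $m-1$ for this choice, and hence for almost all third derivatives. Fubini's theorem completes Step 1.

*Step 2: two generic properties.* Let $U$ be the open set of positive weights $\omega$ with $\operatorname{rank}J(\hat x(\omega))=m$. We show that, generically,

(a) $U$ is connected and dense in $\Delta_n$;

(b) rigid points are dense in $\hat x(U)$.

For small $\theta$, the problem $f+\chi p_\theta$ is smooth and its POSs lie in an open set on which $\chi=1$.

Consider the map sending $(\omega,\theta)$, with $\omega$ positive, to the first $n-1$ rows of $J(\hat x(\omega))$. These rows have the same rank as $J$, because $\omega'J=0$. The map is a submersion. Indeed, we may change the linear coefficients of $f_1,\dots,f_{n-1}$ freely and compensate in $f_n$, leaving the weighted sum and its minimizer unchanged.

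The $(n-1)\times m$ matrices of rank $r<m$ form a manifold of codimension $(n-1-r)(m-r)\ge2$. By parametric transversality (Guillemin & Pollack, 1974), for almost every $\theta$ the complement of $U$ in the open simplex is a finite union of submanifolds of codimension at least two. This gives (a).

Extend $\hat x$ and $v$ to positive vectors by homogeneity of degree zero, and put $H=\sum_i\omega_i\nabla^2f_i(\hat x(\omega))$. Differentiating $J(\hat x(\omega))'\omega=0$ gives

$$\mathrm d\hat x=-H^{-1}J',\qquad \mathrm dv=-JH^{-1}J'. \tag{11}$$

So $\hat x$ is a submersion on the cone over $U$, and $\hat x(U)$ is open.

At each point of the open set where $\chi=1$, the 3-jet is an invertible affine function of $\theta$. By Step 1 and Fubini's theorem, for almost every $\theta$ almost every point of $\hat x(U)$ is rigid. This gives (b).

*Step 3: the transcript gives the tangent spaces.* Let $f$ satisfy (a) and (b). If $f$ and $\tilde f$ have different spaces $W$ in some iteration, Theorem 3.1(i) distinguishes them almost surely under any admissible protocols. So suppose that the spaces agree in all iterations along some sequence $K,T\to\infty$. We show that $\tilde v=bv+c$.

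Each average after the first arises from an earlier one by a gradient step for the current weighted sum. This includes the first average after a change of weights. Such a step contracts the distance to $\hat x(\omega)$ by the factor $1-\alpha\sigma$. Since $\hat x$ is bounded, all averages are bounded independently of $K$ and $T$. It follows that $\bar x(T-1)-\hat x(\omega)\to0$ uniformly over the grid. The same holds for $\tilde f$.

The last configuration of the run with weight $\omega$ is $Z=x\mathbf 1'-\alpha J(x)'$, where $x=\bar x(T-1)$. Since $(I-\mathbf 1\omega')\mathbf 1=0$, we have

$$(I-\mathbf 1\omega')W(Z)=\operatorname{range}\big[(I-\mathbf 1\omega')J(x)\big].$$

Fix $\omega\in U$ and take grid weights converging to it. The matrices in brackets converge to $J(\hat x(\omega))$, which has full column rank, so their ranges converge. The corresponding matrices for $\tilde f$ have the same ranges, and they converge to $\tilde J(\tilde x(\omega))$, where $\tilde x(\omega)$ is the POS of $\tilde f$. Therefore

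$$\operatorname{range}\tilde J(\tilde x(\omega))\subseteq\operatorname{range}J(\hat x(\omega)),\qquad\omega\in U. \tag{12}$$

*Step 4: the tangent spaces give the frontier.* By (11), applied to both problems, and (12), the derivative $\mathrm d\tilde v$ vanishes on $\ker\mathrm d\hat x$ and has range inside $\operatorname{range}J$. Since $\hat x$ is a submersion, locally $\tilde v=\psi\circ\hat x$ with $\mathrm d\psi=JB$, where $\psi$ and $B$ are smooth.

By (b) and continuity, $B=bI$ for a smooth scalar function $b$. Equality of the mixed partial derivatives of $\psi$ gives

$$(\partial_kb)\,\partial_jf=(\partial_jb)\,\partial_kf .$$

The vectors $\partial_1f,\dots,\partial_mf$ are linearly independent and $m\ge2$, so $\nabla b=0$. Thus $\mathrm d\tilde v=b\,\mathrm dv$ with $b$ locally constant. By (a), $\tilde v=bv+c$ on $U$ for constants $b$ and $c$. By continuity the same holds on $\Delta_n$, which contradicts the hypothesis on $\tilde f$. □
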